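# Exact exceptional sets for Hölder subgradients, with applications in optimization

Claude

*Autonomous unpublished manuscript*

Let $X$ be a separable Banach space and $0<\alpha<1$. For locally $\alpha$-Hölder functionals on $X$ we determine exactly on which sets the Hölder subgradient of Khanh and Luan can be empty, and on which sets it can fail to contain zero. The former are the $F_\sigma$ sets covered by countably many Lipschitz hypersurfaces. The latter are the $F_\sigma$ sets covered by countably many equi-Lipschitz families of hypersurfaces, each family having cross-sections of Assouad dimension uniformly less than $\alpha$.

In contrast, Clarke's generalized gradient of a Hölder functional on $X$ can be empty outside countably many segments, although its domain always has positive length. We also describe the levels at which a Hölder inequality constraint can be normal for every objective.

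## 1. Introduction

Every generalized derivative raises the question of where it exists, and the best answers describe the exceptional sets exactly. Zahorski [20] showed that the nondifferentiability sets of Lipschitz functions on the line are the $G_{\delta\sigma}$ null sets. Zajíček [21] proved that a continuous convex functional on a separable Banach space can fail to be Gâteaux differentiable throughout a given set if and only if countably many delta-convex hypersurfaces cover that set. Lipschitz functions of several variables are much harder. Preiss [14] found null sets containing a point of differentiability of each of them, and Doré and Maleva [7] found such sets that are compact and one-dimensional. Alberti, Csörnyei and Preiss [1] related the problem to the size of a set along curves with directions in a cone.

For functionals that are only Hölder, Khanh and Luan [10] proposed to give up linear approximation. They put
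$$f_\alpha(x;v)=\limsup_{\lambda\downarrow0}\frac{f(x+\lambda v)-f(x)}{\lambda^\alpha}$$
and defined $\partial_\alpha f(x)$ as the set of continuous, odd, positively $\alpha$-homogeneous minorants of $f_\alpha(x;\cdot)$. Two sets govern their theory:
$$N(f)=\{x:\partial_\alpha f(x)=\emptyset\},\qquad D(f)=\{x:0\notin\partial_\alpha f(x)\}.$$
Their calculus is available outside $N(f)$. Their Fermat rule excludes precisely the points of $D(f)$, and an active constraint $f$ can satisfy their normality condition only there. They left open what these sets can be.

The closest earlier results that we know concern the line. Difference quotients of order $\alpha$ go back to Besicovitch [3]. Chen, Yan and Zhang [5] proved almost everywhere vanishing theorems for local fractional derivatives. Mozolyako and Nicolau [13] estimated the size of sets on which such quotients are bounded below. These works give estimates rather than descriptions of the sets. The Hölder subdifferentials of [4], [9] are a different notion, consisting of linear functionals.

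For $0<\alpha<1$ and locally $\alpha$-Hölder $f$, we describe both sets in every separable Banach space (Theorem 2.7).

- The sets $N(f)$ are exactly the $F_\sigma$ sets covered by countably many Lipschitz hypersurfaces.
- The sets $D(f)$ are exactly the $F_\sigma$ sets covered by countably many *laminations of dimension less than $\alpha$*. A lamination is an equi-Lipschitz family of hypersurfaces, and its dimension is a uniform Assouad dimension of its cross-sections.

The first statement adapts an argument of G. C. Young [19] for Dini derivatives. The second is our main result, and it has a version for mappings into $\mathbf R^m$ with $\alpha m$ in place of $\alpha$. It implies that in $\mathbf R^n$ the largest possible Hausdorff dimension of $D(f)$ is $n-1+\alpha$. For analytic sets the covering condition can be tested one curve at a time (Theorem 2.10).

We also determine how badly linear approximation can fail. Under any modulus of continuity weaker than a Lipschitz one, Clarke's generalized gradient may exist only on countably many segments (Theorem 2.12). Section 3 applies the description of $D(f)$ and its vector version to constraints.

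## 2. Thin sets and Hölder subgradients

In what follows $X\ne\{0\}$ is a separable real Banach space, $0<\alpha<1$, and "Hölder" means Hölder of degree $\alpha$ unless another degree is named. The space $\mathbf R^m$ carries the maximum norm, mes is Lebesgue measure, and $C$ denotes constants that may change from line to line.

If $f$ is locally Hölder, then $f_\alpha(x;\cdot)$ is Hölder. By [10, Proposition 2.15] and the definition of $\partial_\alpha f$,
$$N(f)=\{x:\ f_\alpha(x;v)+f_\alpha(x;-v)<0\text{ for some }v\},$$
$$D(f)=\{x:\ f_\alpha(x;v)<0\text{ for some }v\}.$$
For a locally Hölder mapping $h:X\to\mathbf R^m$ we also consider
$$Z(h)=\{x:\ \liminf_{\lambda\downarrow0}\lambda^{-\alpha}|h(x+\lambda v)-h(x)|>0\text{ for some }v\}.$$

A set $T\subset\mathbf R$ is *$(M,\beta)$-homogeneous* if, whenever $0<r\le\rho$, each $r$-separated subset of $T$ lying in an interval of length $\rho$ has at most $M(\rho/r)^\beta$ points. The infimum of the possible $\beta$ is the *Assouad dimension* of $T$.

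DEFINITION 2.1. Let $s>0$. A set $A\subset X$ is *$s$-thin* if there are a unit vector $v$ (its *direction*) and numbers $M$ and $0\le\beta<s$ such that
$$\operatorname{mes}\{\lambda\in[0,\rho]:\operatorname{dist}(x+\lambda v,A)<r\}\le Mr^{1-\beta}\rho^\beta\tag{1}$$
for all $x\in X$ and $0<r\le\rho$. A countable union of $s$-thin sets is *countably $s$-thin*.

Fix $Q\ge1$. Up to the value of $M$, condition (1) says that the set in braces contains at most $M(\rho/r)^\beta$ points that are $Qr$-separated. Indeed, a maximal separated subset gives a covering by intervals of length $2Qr$. In the other direction, apply (1) with $2r$ and $2\rho$ to the disjoint intervals $[\lambda,\lambda+r)$.

On the line, therefore, $s$-thin means of Assouad dimension less than $s$. In general, the closure of an $s$-thin set is $s$-thin. For $s\le1$ such sets are nowhere dense, while for $s>1$ every set is $s$-thin.

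Given a unit vector $v$, choose $t\in X^*$ with $t(v)=\|t\|=1$. Put $H=\ker t$ and $z(x)=x-t(x)v$. A *Lipschitz hypersurface* is a graph $\{z+\psi(z)v:z\in H\}$ with $\psi:H\to\mathbf R$ Lipschitz. If $\psi$ is $L$-Lipschitz, then
$$|t(x)-\psi(z(x))|\le(1+2L)\operatorname{dist}(x,\operatorname{graph}\psi).\tag{2}$$

DEFINITION 2.2. A *lamination* is the union of the graphs of a family $\Psi$ of functionals on $H$ with a common Lipschitz constant. The graphs are allowed to meet. The lamination has *dimension less than $s$* if there are $M$ and $\beta<s$ such that all the sets $\{\psi(z):\psi\in\Psi\}$, $z\in H$, are $(M,\beta)$-homogeneous.

The strict inequality in our results comes from the next lemma. It uses the known connection between porosity and Assouad dimension [12].

LEMMA 2.3. *Let $T\subset\mathbf R$, $0<c\le K$, and let $\varphi:T\to\mathbf R^m$ satisfy*
$$c|a-a'|^\alpha\le|\varphi(a)-\varphi(a')|\le K|a-a'|^\alpha .$$
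*Then $T$ is $(M,\beta)$-homogeneous, where $M$ and $\beta<\alpha m$ depend only on $c,K,\alpha,m$. If $m=1$, then $\varphi(T)$ has Assouad dimension less than $1$.*

Proof. Divide a cube of side $\ell$ into $n^m$ equal cubes, $n\ge4$, and suppose that all of them meet $\varphi(T)$. Pick points $\varphi(a_1),\dots,\varphi(a_n)$ in a row of these cubes. Consecutive points are within $2\ell/n$ of each other, and the first and last are at least $\ell/2$ apart. Hence
$$\Big(\frac{\ell}{2K}\Big)^{1/\alpha}\le|a_n-a_1|\le n\Big(\frac{2\ell}{cn}\Big)^{1/\alpha}.$$
Since $\alpha<1$, we can fix $n$ for which this is false. Then one of the small cubes always misses $\varphi(T)$.

By iteration, a $\delta$-separated subset of $\varphi(T)$ in a cube of side $\ell\ge\delta$ has at most $C(\ell/\delta)^\sigma$ points, where $\sigma=\log(n^m-1)/\log n<m$. This proves the second assertion. The first follows with $\ell=K\rho^\alpha$, $\delta=cr^\alpha$ and $\beta=\alpha\sigma$. ■

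Fix a countable dense subset $V$ of the unit sphere.

PROPOSITION 2.4. *Let $f:X\to\mathbf R$ and $h:X\to\mathbf R^m$ be locally Hölder.*

a) *$N(f)$ is a countable union of closed sets, each lying in a Lipschitz hypersurface.*

b) *$Z(h)$ is a countable union of closed $\alpha m$-thin sets.*

c) *$D(f)$ is a countable union of closed $\alpha$-thin sets with directions in $V$.*

Proof. The limits defining the three sets are continuous and positively homogeneous in $v$, so it suffices to consider $v\in V$. Let $U$ run over the closed balls, with centre in a fixed countable dense set and rational radius $\delta$, such that the mapping in question is Hölder on the concentric ball of radius $6\delta$. Let $K$ be its Hölder constant there, and let $c>0$ and $a$ be rational.

a) $N(f)$ is the union of the closed sets $A$ of those $x\in U$ for which
$$f(x+\lambda v)-f(x)\le(a-c)\lambda^\alpha,\qquad f(x-\lambda v)-f(x)\le-a\lambda^\alpha\qquad(0<\lambda\le4\delta).$$
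Let $x,x'\in A$ and $x'-x=\lambda v+w$ with $\lambda>0$, $w\in H$. Then
$$f(x')-f(x)\le(a-c)\lambda^\alpha+K\|w\|^\alpha,\qquad f(x)-f(x')\le-a\lambda^\alpha+K\|w\|^\alpha .$$
Adding gives $c\lambda^\alpha\le2K\|w\|^\alpha$. So on $A$ the coordinate $t$ is a Lipschitz function of $z$, and this function extends to $H$.

b) $Z(h)$ is the union of the closed sets
$$A=\{x\in U:\ |h(x+\lambda v)-h(x)|\ge2c\lambda^\alpha\text{ for }0<\lambda\le4\delta\}.$$
Choose $Q\ge4$ with $2^\alpha K\le cQ^\alpha$. Let $T$ be a $Qr$-separated subset of the set in (1). For $\lambda\in T$ pick $a_\lambda\in A$ within $r$ of $x+\lambda v$.

If $\lambda,\lambda'\in T$ and $\Delta=\lambda'-\lambda>0$, then $\|a_{\lambda'}-a_\lambda-\Delta v\|\le2r\le\Delta/2$. In particular $\Delta\le4\delta$, and
$$c\Delta^\alpha\le2c\Delta^\alpha-K(2r)^\alpha\le|h(a_{\lambda'})-h(a_\lambda)|\le2K\Delta^\alpha .$$
Lemma 2.3 now gives the required bound for the number of points of $T$.

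c) $D(f)$ is the union of the closed sets
$$\{x\in U:\ f(x+\lambda v)-f(x)\le-2c\lambda^\alpha\text{ for }0<\lambda\le4\delta\}.\tag{3}$$
They are contained in the sets of b) with $h=f$. ■

For the converse we need a functional that grows quickly across a given thin set. On the line a primitive of $\operatorname{dist}(\cdot,A)^{\gamma-1}$ serves (compare [11]). In higher dimensions we must also control the transversal increments. We do this by integrating over one scale at a time and letting each scale compensate for the error made by the next finer one.

LEMMA 2.5. *Let $A$ be a nonempty closed set satisfying (1), let $d=\operatorname{dist}(\cdot,A)$, and let $\beta<\gamma<1$. There are $c,\eta>0$ and a functional $F$, Hölder of degree $\gamma$ on $X$ and locally Lipschitz outside $A$, such that*

(i) *$\lambda\mapsto F(x+\lambda u)$ is strictly increasing whenever $\|u-v\|\le\eta$;*

(ii) *$F(x+rv)-F(x)\ge cr^\gamma$ and $F(x)-F(x-rv)\ge cr^\gamma$ whenever $r\ge d(x)$.*

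Proof. Choose $b\ge3$, and then $\eta>0$, so that
$$\varepsilon:=M(3/b)^{1-\beta}+b\eta\le\tfrac12b^{\gamma-1}.$$
This is possible because $\beta<\gamma$. For $k\in\mathbf Z$ put $r_k=b^{-k}$, $a_k=r_k^{\gamma-1}$, and
$$\chi_k=\min\{1,(3-d/r_k)^+\},\qquad g_k(x)=\int_0^{r_{k-1}}\Big(1-\frac\lambda{r_{k-1}}\Big)\chi_k(x-\lambda v)\,d\lambda .$$
The functional $g_k$ is $b$-Lipschitz and $0\le g_k\le br_k$. Both $g_k$ and $\chi_k$ vanish on the open set $\{\chi_{k-1}<1\}=\{d>2r_{k-1}\}$. Define
$$F=\sum_{k\in\mathbf Z}a_k\,(g_k-g_k(0)).$$
The $k$-th term changes by at most $br_k^{\gamma-1}\min\{\|x-x'\|,r_k\}$ between $x$ and $x'$. So the series converges and $F$ is Hölder of degree $\gamma$. Near a point outside $A$, the terms with large $k$ are constant and the others have summable Lipschitz constants.

The derivative of $g_k$ at $x$ in the direction $v$ equals
$$\chi_k(x)-\frac1{r_{k-1}}\int_0^{r_{k-1}}\chi_k(x-\lambda v)\,d\lambda .$$
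By (1) the subtracted average is at most $M(3/b)^{1-\beta}$. Hence, if $\|u-v\|\le\eta$, the lower derivative of $g_k$ in the direction $u$ is everywhere at least $\chi_k-\varepsilon\chi_{k-1}$.

For $\lambda>0$ put $m_k=\int_0^\lambda\chi_k(x+\sigma u)\,d\sigma$. Since $\varepsilon a_k\le a_{k-1}/2$, the $k$-th term of $F$ increases by at least $a_km_k-\frac12a_{k-1}m_{k-1}$ from $x$ to $x+\lambda u$. Sum over $|k|\le n$ and let $n\to\infty$. As $a_{-n-1}\to0$, we get
$$F(x+\lambda u)-F(x)\ge\tfrac12\sum_ka_km_k>0 .$$
This proves (i).

For (ii) take $k$ with $r\le r_k<br$. Then $\chi_k=1$ on the segment $[x-rv,x+rv]$, so both increments are at least $\frac12a_kr\ge\frac12b^{\gamma-1}r^\gamma$. ■

The level sets of $F$ are Lipschitz hypersurfaces, but they fill the whole space. To obtain a small lamination we merge them in groups, which become larger as the distance from $A$ grows.

THEOREM 2.6. *Let $0<s\le1$. A set is $s$-thin if and only if it is contained in a lamination of dimension less than $s$.*

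Proof. Suppose that $A$ lies in such a lamination. By (2), the set in (1) lies within $(1+2L)r$ of a translate of one cross-section. This gives (1).

Conversely, let $A$ be $s$-thin. We may assume it closed and nonempty. Choose $\beta<\gamma<s$ and take $F$ from Lemma 2.5. For each $z\in H$, the function $\tau\mapsto F(z+\tau v)$ is an increasing homeomorphism of $\mathbf R$. Let $\varphi_y(z)$ be the point at which it equals $y$. By (i), $\varphi_y$ is $L$-Lipschitz with $L=1/\eta$.

Write $d_y(z)=d(z+\varphi_y(z)v)$. For $k\in\mathbf Z$ define $\delta_k$ by $c(\delta_k/4)^\gamma=8^{-k}$, so that $\delta_{k+1}\le\delta_k/8$. Property (ii) gives the following implication. If $|y-y'|\le8^{-k}$ and $r\ge\max\{d_y(z),\delta_k/4\}$, then
$$|\varphi_{y'}(z)-\varphi_y(z)|\le r,\qquad d_{y'}(z)\le2r.\tag{4}$$

1\. *Construction.* Fix $y\in\mathbf R$ and put
$$y_k=8^{-k}\lfloor8^ky\rfloor,\qquad\theta_k=\min\{1,(2-d_{y_k}/\delta_k)^+\},\qquad p_k=(1-\theta_k)\varphi_{y_k}+\theta_k\varphi_{y_{k+1}} .$$
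If $\theta_{k+1}(z)>0$, then $d_{y_{k+1}}(z)<\delta_k/4$, and (4) gives $\theta_k(z)=1$. Likewise $\theta_k(z)=1$ whenever $d_y(z)\le\delta_k/4$. This holds for all sufficiently negative $k$, locally uniformly in $z$.

Call the first $k$ with $\theta_k(z)<1$ the *generation* of $(y,z)$, and put $\psi_y(z)=p_k(z)$. If there is no such $k$, the generation is infinite and we put $\psi_y(z)=\varphi_y(z)$. This happens exactly when $d_y(z)=0$. Hence the graphs of the $\psi_y$ cover $A$.

2\. *Lipschitz bound.* The function $\theta_k$ is $(1+L)/\delta_k$-Lipschitz. By (4), $|\varphi_{y_{k+1}}-\varphi_{y_k}|\le2\delta_k$ wherever $\theta_k>0$. So each $p_k$ is $(3L+2)$-Lipschitz. The continuous function
$$\varphi_{y_n}-\sum_{k<n}(1-\theta_k)(\varphi_{y_{k+1}}-\varphi_{y_k})$$
equals $p_k$ at points of generation $k<n$, and equals $\varphi_{y_n}$ elsewhere. On each segment it is thus a continuous selection from finitely many $(3L+2)$-Lipschitz functions, so it has the same Lipschitz constant. Letting $n\to\infty$, we obtain this constant for $\psi_y$.

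3\. *Cross-sections.* Fix $z$, an interval $I$ of length $\rho$, and $0<r\le\rho$. Let $\tau=\psi_y(z)$ have finite generation $k$. Then $\tau=\varphi_{y'}(z)$ with $y'=F(z+\tau v)\in[y_k,y_{k+1}]$. Since $\theta_k(z)<1=\theta_{k-1}(z)$, (4) yields
$$\delta_k/4<d(z+\tau v)\le2\delta_{k-1}.\tag{5}$$

The number $\tau$ is determined by $k$ and $y_{k+1}$, and $y_{k+1}$ is a multiple of $8^{-k-1}$ within $8^{-k}$ of $F(z+\tau v)$. As $F$ is Hölder of degree $\gamma$, the interval $I$ contains at most $C(1+(\rho/\delta_k)^\gamma)$ points of generation $k$.

By (5), and because $d$ is $1$-Lipschitz, only a bounded number of generations with $\delta_k\ge\rho$ occur in $I$. So the generations with $\delta_k\ge r$ contribute at most $C(\rho/r)^\gamma$ points altogether.

All remaining points satisfy $d(z+\tau v)\le Cr$. By (1), an $r$-separated set of them in $I$ has at most $C(\rho/r)^\beta$ elements. Thus $\{\psi_y(z):y\in\mathbf R\}$ is $(C,\gamma)$-homogeneous, with $C$ independent of $z$. ■

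We shall use a theorem of Assouad [2]: if $1/m<p<1$, there is a curve $\Gamma:\mathbf R\to\mathbf R^m$ with
$$C^{-1}|a-a'|^p\le|\Gamma(a)-\Gamma(a')|\le C|a-a'|^p.\tag{6}$$
(The version on $\mathbf R$ follows from that on a bounded interval by rescaling and the Arzelà–Ascoli theorem.)

THEOREM 2.7. *Let $E\subset X$.*

a) *$E=N(f)$ for some locally Hölder $f$ if and only if $E$ is an $F_\sigma$ set covered by countably many Lipschitz hypersurfaces.*

b) *$E=D(f)$ for some locally Hölder $f$ if and only if $E$ is a countably $\alpha$-thin $F_\sigma$ set. Equivalently, $E$ is an $F_\sigma$ set covered by countably many laminations of dimension less than $\alpha$.*

c) *$E=Z(h)$ for some locally Hölder $h:X\to\mathbf R^m$ if and only if $E$ is a countably $\alpha m$-thin $F_\sigma$ set. In particular, every $F_\sigma$ set occurs when $\alpha m>1$.*

*In each case the mapping can be chosen globally Hölder.*

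Proof. Necessity is Proposition 2.4, and the reformulation in b) is Theorem 2.6.

For sufficiency, write a nonempty $E$ as a union of nonempty closed sets $A_j$, each lying in one hypersurface or thin of the required order. Consider one of them, $A$, with direction $v$ and distance function $d$. We first construct a Hölder mapping that is locally Lipschitz outside $A$ and has the desired property uniformly on $A$.

a) The functional $f=-d^\alpha$ satisfies $f(x\pm\lambda v)-f(x)\le-c\lambda^\alpha$ for $x\in A$ and $\lambda>0$, by (2).

b) The functional $f=-F$, with $\gamma=\alpha$ in Lemma 2.5, satisfies $f(x+\lambda v)-f(x)\le-c\lambda^\alpha$ for $x\in A$ and $\lambda>0$.

c) For $m=1$ use the functional from b). Let $m\ge2$. If $\alpha m\le1$, take $F$ from Lemma 2.5 with $\max\{\alpha,\beta\}<\gamma<\alpha m$. If $\alpha m>1$, take $F=t$ and $\gamma=1$. With $p=\alpha/\gamma$ in (6), the mapping $\tilde h=\Gamma\circ F$ is Hölder, with constant $K$ say. For some $c>0$ it satisfies
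$$|\tilde h(x+\lambda v)-\tilde h(x)|\ge3c\lambda^\alpha\qquad(x\in A,\ \lambda>0).$$

It remains to make it locally Lipschitz outside $A$. Coordinatewise infimal convolution with a large multiple of the norm gives Lipschitz mappings $h_k$, $k\in\mathbf Z$, with Hölder constant $K$ and $|h_k-\tilde h|\le c2^{-k\alpha}$. Let $(\omega_k)$ be the piecewise linear partition of unity on $(0,\infty)$ with nodes $2^{-k}$, and let $\omega_k(0)=0$. Put
$$h=\tilde h+\sum_k\omega_k(d)\,(h_k-\tilde h).$$
Each term of the sum has Hölder constant at most $2K+2c$, and at most two terms are nonzero at any point. So $h$ is Hölder. Outside $A$ it equals $\sum_k\omega_k(d)h_k$ and is locally Lipschitz. Finally $|h-\tilde h|\le2cd^\alpha$, so $|h(x+\lambda v)-h(x)|\ge c\lambda^\alpha$ for $x\in A$.

In all three cases, let $f_j$ be the mapping built for $A_j$, normalized to vanish at $0$ and to have Hölder constant at most $1$. Let $c_j$ be its constant $c$ after normalization. Choose $\varepsilon_j>0$ with $\sum_{i>j}\varepsilon_i\le\varepsilon_jc_j/2$, and put $f=\sum_j\varepsilon_jf_j$.

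If $x\notin E$, every partial sum is Lipschitz near $x$. Hence $f(x')-f(x)=o(\|x'-x\|^\alpha)$, and $x$ is not exceptional.

If $x\in E$, let $j$ be the first index with $x\in A_j$. The earlier terms are Lipschitz near $x$. The later terms change the difference quotients of order $\alpha$ along unit vectors by at most $\varepsilon_jc_j/2$. So the inequality proved for $f_j$ holds for $f$ in the limit, with constant $\varepsilon_jc_j/2$, and $x$ is exceptional. ■

COROLLARY 2.8. *If $f$ is locally Hölder on $\mathbf R^n$, then $D(f)$ has zero $(n-1+\alpha)$-dimensional Hausdorff measure. For some Hölder $f$, its Hausdorff dimension equals $n-1+\alpha$.*

Proof. By (1) and Fubini's theorem, the $r$-neighbourhood of a bounded $\alpha$-thin set has volume $O(r^{1-\beta})$ as $r\to0$. Its upper box dimension is therefore at most $n-1+\beta<n-1+\alpha$.

For the second assertion, apply Theorem 2.7 b) to $\bigcup_jC_j\times\mathbf R^{n-1}$, where the $C_j$ are middle-interval Cantor sets with dimensions increasing to $\alpha$. ■

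EXAMPLE 2.9. Let $b\ge2$ be an integer and let $\mathcal A\subset\{0,\dots,b-1\}^2$ have $q\ge2$ elements. The carpet $E=\{\sum_{k\ge1}b^{-k}a_k:a_k\in\mathcal A\}$ has dimension $s=\log q/\log b$. We claim that *$E=D(f)$ for some Hölder $f$ if and only if $s<1+\alpha$*. For Sierpiński's carpet this reads $\alpha>\log8/\log3-1$.

Necessity follows from Corollary 2.8, since $E$ has positive $s$-dimensional measure.

For sufficiency we use a theorem of Shmerkin [16, Section 6]. Let $\nu$ be the law of $\sum b^{-k}\xi_k$, with $\xi_k$ independent and uniform on $q$ real numbers. If the $q^j$ possible $j$-th partial sums are $C^{-j}$-separated for all $j$, then $\nu(I)\le C_\sigma|I|^\sigma$ for every interval $I$ and every $0<\sigma<\min\{1,s\}$.

This applies to the image of $\mathcal A$ under $(x_1,x_2)\mapsto x_1+\sqrt2x_2$, because the partial sums are then $\frac13b^{-2j}$-separated. Consequently a strip of width $b^{-j}$ parallel to $(-\sqrt2,1)$ meets at most $Cb^{j(s-\sigma)}$ squares of the $j$-th generation. Self-similarity gives (1) with $\beta=s-\sigma$, and $\sigma$ can be chosen so that $\beta<\alpha$.

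Condition (1) asks for uniform constants. The next theorem shows that for analytic sets, in particular Borel sets, uniformity comes automatically. By a *$(v,\eta)$-curve* we mean a mapping $\zeta:\mathbf R\to X$ such that $\zeta(\lambda)-\lambda v$ is $\eta$-Lipschitz.

THEOREM 2.10. *For an analytic set $E\subset X$ the following are equivalent:*

a) *$E\subset D(f)$ for some locally Hölder $f$;*

b) *every compact subset of $E$ of Hausdorff dimension zero is countably $\alpha$-thin;*

c) *$E$ is a countable union of analytic sets $E_j$, with unit vectors $v_j$ and numbers $\eta_j>0$, such that $\zeta^{-1}(E_j)$ is countably $\alpha$-thin in $\mathbf R$ for every $(v_j,\eta_j)$-curve $\zeta$.*

Proof. By Theorem 2.7, a) means that $E$ is countably $\alpha$-thin, so a) implies b). If $A$ is one of the sets (3) and $K\eta^\alpha\le c$, then $\zeta^{-1}(A)\subset D(f\circ\zeta)$ for every $(v,\eta)$-curve. So a) implies c).

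Now let $E$ be analytic and not countably $\alpha$-thin. Solecki's theorem [17] states that an analytic set in a Polish space which cannot be covered by countably many members of a family of closed sets has a $G_\delta$ subset with the same property. Apply it to the closed $\alpha$-thin sets, and remove from the resulting subset all its relatively open countably $\alpha$-thin parts. We obtain a nonempty set $G=\bigcap_kG_k\subset E$, with $G_k$ open, of which no nonempty relatively open part is $\alpha$-thin.

Fix $Q\ge3$, unit vectors $u_k$, and positive numbers $\beta_k\uparrow\alpha$. A *$k$-row* is a family $(a_\lambda)_{\lambda\in T}$ such that, for some $x$ and $0<r\le\rho$,
$$T\subset[0,\rho]\text{ is }Qr\text{-separated},\qquad\#T>3k(\rho/r)^{\beta_k},\qquad\|a_\lambda-x-\lambda u_k\|<r.$$
Every open ball that meets $G$ contains a $k$-row of points of $G$. A sufficiently small perturbation of a $k$-row is again a $k$-row.

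Start with one open ball centred in $G$. At stage $k$, choose such a $k$-row in each ball of the previous stage and surround its points by small open balls. We require that:

- their closures are disjoint and lie in $G_k$ and in the parent ball;
- any choice of one point from each of these closures within a parent ball is a $k$-row;
- the balls of stage $k$ have diameters less than $1/k$ and satisfy $\sum(\operatorname{diam})^{1/k}\le1$.

The limit set $P\subset G$ is compact and has Hausdorff dimension zero. Every nonempty relatively open part of $P$ contains a $k$-row for all large $k$.

Let $(u_k)$ take each value in $V$ infinitely often. Then no such part of $P$ is $\alpha$-thin with direction in $V$. By Proposition 2.4 c) and Baire's theorem, $P$ lies in no set $D(f)$. So b) implies a).

Finally, suppose that c) holds but some $E_j$ is not countably $\alpha$-thin. Carry out the construction in $E_j$ with $u_k=v_j$ and $Q=3+4/\eta_j$, and use the coordinates $t,z$ belonging to $v_j$. Any two distinct points $a,a'\in P$ belong to a common row, whence
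$$\|z(a-a')\|<4r<\eta_j|t(a-a')|.$$
Linear interpolation gives a $(v_j,\eta_j)$-curve $\zeta$ with $\zeta(t(a))=a$ for $a\in P$. The $t$-coordinates of a $k$-row are $r$-separated and lie in an interval of length $3\rho$. Hence no nonempty relatively open part of $t(P)$ has Assouad dimension less than $\alpha$. By Baire's theorem the set $t(P)\subset\zeta^{-1}(E_j)$ is not countably $\alpha$-thin, a contradiction. ■

Taking $E=X$, we obtain one compact set of Hausdorff dimension zero in which every locally Hölder functional has a point with $0\in\partial_\alpha f(x)$.

We now turn to linear approximations. For continuous $f$, let $\partial f(x)$ be Clarke's generalized gradient as extended by Rockafellar [15]. By [15], it is empty exactly when the upper subderivative at $x$ in the direction $0$ equals $-\infty$. This means that
$$\frac{f(x')-\inf_{B(x',r)}f}{r}\to\infty\qquad\text{as }x'\to x,\ r\downarrow0.$$
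Let
$$|\nabla f|(x)=\limsup_{x'\to x}\frac{(f(x)-f(x'))^+}{\|x-x'\|}$$
denote the slope. If it exceeds $K$ throughout a ball $B(x',r)$, Ekeland's principle [8] gives $\inf_{B(x',r)}f\le f(x')-Kr$. Therefore
$$\partial f(x)=\emptyset\iff\text{for each }K,\ |\nabla f|>K\text{ on a neighbourhood of }x.\tag{7}$$

LEMMA 2.11. *Let $T\subset X$ be closed, with $d=\operatorname{dist}(\cdot,T)\le1$, and let $\varepsilon>0$. There are a $14$-Lipschitz functional $u$ with $d/2\le u\le2d$, and countably many segments $[q_i,p_i]$ with $q_i\in T$, such that*

(i) *$T'=T\cup\bigcup_i[q_i,p_i]$ is closed and $\operatorname{dist}(\cdot,T')\le\varepsilon$;*

(ii) *$u$ increases linearly from $q_i$ to $p_i$, with slope at least $1/2$.*

Proof. If $\dim X<\infty$, take a locally finite $\varepsilon$-net $(p_i)$, nearest points $q_i\in T$, and $u=d$.

Otherwise put $\theta=\min\{\varepsilon/2,1/6\}$ and let $(a_i)$ be dense in $X\setminus T$. Ekeland's principle gives $q_i\in T$ such that $\ell_i=\|a_i-q_i\|\le2$ and
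$$\|a_i-q\|+\theta\|q-q_i\|\ge\ell_i\qquad(q\in T).$$
For $x\in[q_i,a_i]$ and $\sigma=\|x-q_i\|$, it follows that $\|x-q\|\ge\sigma-\theta(\|x-q\|+\sigma)$. Hence $(1-2\theta)\sigma\le d(x)\le\sigma$.

Choose increasing finite-dimensional subspaces $Y_i$ with dense union, and unit vectors $e_i$, such that
$$a_i,q_i\in Y_i,\qquad\operatorname{dist}(e_i,Y_i)=1,\qquad e_i\in Y_{i+1}.$$
Put $p_i=a_i+\theta\ell_ie_i$, so that $\|p_i-a_i\|\le\varepsilon$. Define $u=0$ on $T$, and $u(q_i+\lambda(p_i-q_i))=\lambda\ell_i$ for $0\le\lambda\le1$. On the $i$-th segment the slope of $u$ lies between $6/7$ and $6/5$, and
$$|u-d|\le3\theta u\le u/2,\qquad\operatorname{dist}(\cdot,Y_i)=\theta u.$$

Let $x$ lie on the $i$-th segment and $x'$ on an earlier one. Then $x'\in Y_i$, so $\theta u(x)\le\|x-x'\|$, and
$$|u(x)-u(x')|\le\|x-x'\|+3\theta(u(x)+u(x'))\le7\|x-x'\|+\tfrac12|u(x)-u(x')|.$$
Together with $u\le2d$, this shows that $u$ is well defined and $14$-Lipschitz on $T'$. Extend it to $X$ with the same constant and truncate it between $d/2$ and $2d$.

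If points $x_n$ on segments with indices $i_n\to\infty$ converge, then $\theta u(x_n)=\operatorname{dist}(x_n,Y_{i_n})\to0$, so the limit lies in $T$. Thus $T'$ is closed. ■

THEOREM 2.12.

a) *Let $\omega$ be nondecreasing on $[0,\infty)$, with $\omega(0)=0$ and $\omega(r)/r\to\infty$ as $r\downarrow0$. There is a continuous $f:X\to\mathbf R$ with $|f(x)-f(x')|\le\omega(\|x-x'\|)$ such that $\partial f$ is empty outside countably many segments.*

b) *For every continuous $f:X\to\mathbf R$, the set $S=\{x:\partial f(x)\ne\emptyset\}$ has positive one-dimensional Hausdorff measure in every nonempty open set.*

Proof.

a) Replacing $\omega(r)$ by $\min\{\omega(r),\sqrt r\}$, we may assume that $\omega(r)\to0$ as $r\downarrow0$. Choose $1\ge\varepsilon_k\downarrow0$ such that $14\cdot200^{k+1}r\le\omega(r)$ for $r\le\varepsilon_k$.

Let $T_0$ be a maximal $\varepsilon_0$-separated set. Obtain $T_{k+1}$ and $u_k$ from $T_k$ by Lemma 2.11 with $\varepsilon=\varepsilon_{k+1}$, and put
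$$f=\sum_{k\ge0}100^ku_k .$$
Since $|u_k(x)-u_k(x')|\le14\min\{\|x-x'\|,\varepsilon_k\}$ and all the $u_k$ vanish on $T_0$, the series converges and $f$ has modulus $\omega$. The terms with $k<j$ have total Lipschitz constant less than $100^j/7$.

If $x\in T_{j+1}\setminus T_j$, move along its segment towards $T_j$. The terms with $k>j$ vanish there, so $|\nabla f|(x)\ge100^j/3$.

If $x$ lies in no $T_j$, choose $x_j\in T_j$ with $\|x-x_j\|\le2\operatorname{dist}(x,T_j)$. Then $x_j\to x$ and
$$f(x)-f(x_j)\ge100^j\big(\tfrac14-\tfrac17\big)\|x-x_j\|,$$
so $|\nabla f|(x)=\infty$.

Thus $|\nabla f|\ge100^k/3$ on the open set $X\setminus T_k$. By (7), $\partial f$ is empty outside $\bigcup_kT_k$.

b) Suppose that $S\cap W$ has measure zero, where $W$ is open and nonempty. Let $x_0\in W$, and take $R$ so small that the closed ball $B$ of radius $R$ about $x_0$ lies in $W$ and $f$ is bounded on it. The distances from $x_0$ to the points of $S\cap W$ lie in an open set $O\subset\mathbf R$ of measure less than $R/2$. Put
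$$g(x)=K\operatorname{mes}\big([0,\|x-x_0\|]\setminus O\big),\qquad\text{where }KR/2>f(x_0)-\inf_Bf.$$

By Ekeland's principle, some $x_1\in B$ with $(f+g)(x_1)\le f(x_0)$ minimizes $f+g+\|\cdot-x_1\|$ on $B$. The choice of $K$ makes $x_1$ an interior point. So $|\nabla f|(x_1)\le K+1$, and $x_1\in S$ by (7). But then $g$ is constant near $x_1$, and in fact $|\nabla f|(x_1)\le1$.

Since $R$ is arbitrarily small, (7) gives $x_0\in S$. Hence $W\subset S$, a contradiction. ■

## 3. Applications in optimization

We first consider the problem
$$\text{minimize }g_0(x)\quad\text{subject to}\quad g_i(x)\le y_i,\quad i=1,\dots,k,\tag{B}$$
with locally Hölder data on the separable Banach space $X$ and $0<\alpha<1$. Call a feasible point $x$ *normal* if some $v$ satisfies $(g_i)_\alpha(x;v)<0$ for all active $i$. As in [10, Remark 3.6], the problem is *normal* if all its local solutions are normal. It is normal for every objective exactly when all feasible points are normal, as the choice $g_0=0$ shows.

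For one constraint $g$, call $y$ a *normal level* if $\emptyset\ne g^{-1}(y)\subset D(g)$. These levels play the part of regular values. Smooth problems satisfy a constraint qualification for almost every right-hand side [18], and Clarke [6] proved a related generic result for Lipschitz inequality constraints. Normality of order $\alpha$ behaves in the opposite way.

THEOREM 3.1. *A set $Y\subset\mathbf R$ is contained in the set of normal levels of some locally Hölder functional on $X$ if and only if it is a countable union of sets of Assouad dimension less than $1$. In particular, the normal levels form a null set of the first category.*

Proof. Let $y$ be a normal level of $g$. The closed set $g^{-1}(y)$ is covered by the countably many sets (3) formed for $g$. By Baire's theorem there are one such set $A$, with direction $v$, and an open ball $W$ such that
$$\emptyset\ne g^{-1}(y)\cap W\subset A.$$
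Take $x_0\in g^{-1}(y)\cap W$. The local maximum values of $g$ form a countable set, so we may assume that $x_0$ is not a local maximum.

For small $\ell>0$ we have $x_0+\ell v\in W$ and $g(x_0+\ell v)<y$. Hence a fixed countable dense subset of $X$ contains a point $p$ near $x_0$ such that
$$[p,p+\ell v]\subset W,\qquad g(p)>y>g(p+\ell v).$$
It follows that $y\in g(A\cap(p+\mathbf Rv))$. There are only countably many sets of this form. By (3) and Lemma 2.3, each has Assouad dimension less than $1$.

Conversely, let $Y=\bigcup_{j\ge1}Y_j$, with each $Y_j$ nonempty and of Assouad dimension less than $1$. By (1) there are $\varepsilon_j>0$ such that, for every bounded interval $I$,
$$\operatorname{mes}\{y\in I:\operatorname{dist}(y,Y_j)<\varepsilon_j|I|\}\le2^{-j-1}|I|.$$
Put
$$w(y)=\inf_j\frac{\operatorname{dist}(y,Y_j)}{\varepsilon_j},\qquad\Phi(y)=\int_0^yw(\sigma)^{1/\alpha-1}\,d\sigma .$$
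On at least half of each interval $I$ we have $w\ge|I|$. Hence $|\Phi(y')-\Phi(y)|\ge\frac12|y'-y|^{1/\alpha}$, and $\Phi$ is an increasing homeomorphism of $\mathbf R$ with Hölder inverse.

For $y\in Y_j$ we also have $|\Phi(y')-\Phi(y)|\le C_j|y'-y|^{1/\alpha}$. So $g=\Phi^{-1}\circ t$ satisfies $g_\alpha(x;-v)<0$ whenever $g(x)\in Y$. ■

COROLLARY 3.2. *For almost every $y\in\mathbf R^k$, either no constraint of (B) is active at any feasible point, or some feasible point is not normal.*

Proof. Let $Y$ be the set of $y$ for which both alternatives fail. Normality can be tested on countably many directions, so $Y$ is the intersection of an analytic and a coanalytic set. In particular it is measurable.

Fix $y$ and put $g=\max_i(g_i-y_i)$. The derivative $g_\alpha(x;v)$ is the largest of the $(g_i)_\alpha(x;v)$ over the indices attaining the maximum. So if $y+\tau(1,\dots,1)\in Y$, then $\tau$ is a normal level of $g$. Theorem 3.1 and Fubini's theorem complete the proof. ■

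EXAMPLE 3.3. A particular objective can still give a normal problem at all levels, by keeping the solutions inside a thin set. On $\mathbf R^2$ take
$$g_0(x)=2|x_1|^\alpha-x_2,\qquad g_1(x)=|x_1|^\alpha\operatorname{sgn}x_1+x_2 .$$
The only local solution of (B) is $(0,y)$, and it is normal.

Finally we consider equality constraints given by a locally Hölder mapping $h:X\to\mathbf R^m$. Put $S_x=h^{-1}(h(x))$. Call $x$ *regular* if the contingent cone to $S_x$ at $x$ is not the whole space and, for some $\kappa$,
$$\operatorname{dist}(x',S_x)^\alpha\le\kappa|h(x')-h(x)|\qquad\text{for }x'\text{ near }x.$$
The inequality makes a multiple of $|h(\cdot)-h(x)|$ an exact penalty at $x$ for every locally Hölder objective.

THEOREM 3.4. *If $\alpha m\le1$, the regular points of $h$ form a countably $\alpha m$-thin set, and hence a set of the first category. If $\alpha m>1$, there is a Hölder mapping $h:X\to\mathbf R^m$ for which every point is regular.*

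Proof. Let $x$ be regular and let $v$ lie outside the contingent cone. Then $\liminf_{\lambda\downarrow0}\lambda^{-1}\operatorname{dist}(x+\lambda v,S_x)>0$. So $x\in Z(h)$, and Theorem 2.7 c) applies.

If $\alpha m>1$, take $h=\Gamma\circ t$ with $p=\alpha$ in (6). The sets $S_x$ are hyperplanes, and $\operatorname{dist}(x',S_x)=|t(x'-x)|$. So every point is regular. ■
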